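# THE EXCESS MINIMAX RISK OF AN UNKNOWN ACTIVE SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A minimax rate with two terms need not measure how much risk the second source of uncertainty adds. We study that increment in the regression model $f(x)=g(W^\top x)$ with standard Gaussian design, Gaussian noise of variance $\sigma^2$, unknown $W\in\mathrm{St}(d,k)$, and $g$ in the unit ball of $H^s(\mathbb R^k)$. The parameters $k$, $\sigma$ and $s>k/2$ are fixed and known. With $m=k(d-k)=o(n)$, the minimax rate is known to be $n^{-2s/(2s+k)}+\frac mn\log(1+\frac nm)$. We prove that if $m\to\infty$ and $m\le n^\kappa$ for some $\kappa<k/(2s+k)$, the minimax risk exceeds the known-subspace minimax risk by

$$(1+\theta+o(1))\,\frac{\sigma^2m}{n},\qquad \theta=\frac{(k+2-s)_+}{k+2+2s}.$$

Thus the logarithm is absent from the excess risk in this range, and the exponent $k/(2s+k)$ cannot be raised. The lower bound shows that the parametric cost $\sigma^2m/n$ is nevertheless unattainable when $s<k+2$. For fixed $d$ we prove that the excess risk is $O(1/n)$.

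## 1 INTRODUCTION

When a response depends on $d$ covariates through $k$ linear combinations, an estimator must learn both a subspace and a link function. Anonymous (2026, Theorem 4) determined the joint difficulty under Gaussian design and noise. For links in a $B^s_{2,q}(\mathbb R^k)$-ball with $s>k/2$, and $m=k(d-k)=o(n)$, the minimax risk satisfies

$$R_n^\star(d)\asymp n^{-2s/(2s+k)}+\frac mn\log\Big(1+\frac nm\Big),\tag{1}$$

with constants independent of $d$. That paper interprets the second term as the cost of the representation. This reading is forced where the second term dominates. Below the crossover, the term is hidden by the unspecified constant in front of the first. Hence (1) does not determine even the order of

$$\boxed{\ \mathrm{Cost}_n(d)=R_n^\star(d)-R_n^\star(k),\ }\tag{2}$$

where $R_n^\star(k)$ is the minimax risk when the subspace is known. We evaluate (2) for Sobolev links, the case $q=2$, and answer two questions about how far (1) can be sharpened.

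**Is the logarithm paid below the crossover?** If $m\le n^\kappa$ with $\kappa<k/(2s+k)$, then $\mathrm{Cost}_n(d)=O(m/n)$ (Theorem 2). This is a second-order statement. Each risk in (2) is polynomially larger than their difference, so knowing their leading constants would not suffice. We locate the known-subspace risk to within $O(1/n)$ (Proposition 2), and then construct an estimator that loses only $O(m/n)$ against it. No nondegeneracy condition is placed on the link.

**Is the cost then parametric?** Estimating $m$ regular parameters adds $\sigma^2m/n$ to the prediction risk. For rough links, every estimator pays more (Theorem 1). In the same range, as $m\to\infty$,

$$\mathrm{Cost}_n(d)\sim(1+\theta)\frac{\sigma^2m}{n},\qquad \theta=\frac{(k+2-s)_+}{k+2+2s}.\tag{3}$$

The factor is $7/5$ for $k=s=1$ and $4/3$ for $k=3$, $s=2$. It equals one exactly when $s\ge k+2$.

The reason is that tilting a subspace changes the fitted function in two ways. It rotates the fitted link, and it changes which part of the noise is fitted. The first effect gives the parametric term and the second gives $\theta$.

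## 2 Setup: the link ellipsoid and the profile fit

We observe $Y_l=g(W^\top X_l)+\sigma\xi_l$ for $l\le n$, with independent $X_l\sim N(0,I_d)$ and $\xi_l\sim N(0,1)$. Here $W^\top W=I_k$ and

$$\|g\|_{H^s}=\|(1-\nabla^2)^{s/2}g\|_{L_2(\mathbb R^k,dz)}\le1,\qquad s>k/2 .$$

Unmarked norms and inner products of functions refer to Gaussian $L_2$. We set $R_n^\star(d)=\inf_{\hat f}\sup_{W,g}\mathbb E\|\hat f-f\|^2$, where $f=g(W^\top\cdot)$. If $W$ is known, the remaining coordinates are ancillary and the minimax risk is $R_n^\star(k)$.

Throughout, $0<\kappa<k/(2s+k)$ is fixed. Constants depend only on $(k,s,\sigma,\kappa)$, and limits as $n\to\infty$ are uniform over $d>k$ with $m\le n^\kappa$.

**The link ellipsoid.** The embedding of $H^s$ in Gaussian $L_2$ is compact and has dense range. There is therefore an orthonormal basis $(\varphi_j)$ and a sequence $\omega_j\uparrow\infty$ with $\|g\|_{H^s}^2=\sum_j\omega_j^{2s}\langle g,\varphi_j\rangle^2$.

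**Proposition 1 (Weyl laws).** *There are $c_0,c_2>0$ such that, as $\rho\to\infty$,*

$$\#\{j:\omega_j<\rho\}\sim c_0\rho^k,\qquad \sum_{\omega_j<\rho}\|\nabla\varphi_j\|^2\sim c_2\rho^{k+2}.$$

The proof is in Appendix A. Following Pinsker (1980), define a cutoff $R$ by

$$\frac{\sigma^2}{n}\sum_j\omega_j^s(R^s-\omega_j^s)_+=1.\tag{4}$$

Let $E=\mathrm{span}\{\varphi_j:\omega_j<R\}$, with dimension $N$ and orthogonal projector $P$. Let $S$ and $A$ be the diagonal operators on $E$, extended by zero, with entries

$$p_j=1-(\omega_j/R)^s,\qquad a_j=p_j/(1-p_j).$$

With $\epsilon=R^{-s}$, Proposition 1 gives $N\asymp R^k\asymp n\epsilon^2\asymp n^{k/(2s+k)}$. Pinsker's risk is

$$R_n^{\mathrm P}=\epsilon^2+\frac{\sigma^2}{n}\operatorname{tr}S^2.\tag{5}$$

**Definition 1 (profile fit).** Give $\mathbb R^n$ the inner product $\langle y,y'\rangle_n=n^{-1}\sum_l y_ly'_l$. For $V\in\mathrm{St}(d,k)$ and $h\in E$, let $\Phi_Vh=(h(V^\top X_l))_l$ and

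$$M(V)=\min_{h\in E}\big\{\|Y-\Phi_Vh\|_n^2+\langle h,A^{-1}h\rangle\big\}.\tag{6}$$

The minimizer is $h_V=K_V\Phi_V^*Y$, where $K_V=(\Phi_V^*\Phi_V+A^{-1})^{-1}$. Write $\psi_V=h_V(V^\top\cdot)$. The eigenspaces are $O(k)$-invariant, so $M(V)$ and $\psi_V$ depend only on the span of $V$.

**Two gradient energies.** For $0\le\lambda<1$ put

$$\nu=\frac{\sigma^2}{nk}\sum_{\omega_j<R}p_j^2\|\nabla\varphi_j\|^2,\qquad J_\lambda=\frac{\sigma^2}{nk}\sum_{\lambda R\le\omega_j<R}p_ja_j\|\nabla\varphi_j\|^2.\tag{7}$$

Per coordinate, $\nu$ is the gradient energy of the fitted noise, and $J_0$ is that of the whole fit under Pinsker's prior. Proposition 1 and summation by parts give $\nu\asymp\epsilon^2R^2$ and

$$\frac{\nu}{J_\lambda}\longrightarrow\theta_\lambda:=\frac{\int_0^1t^{k+1}(1-t^s)^2\,dt}{\int_\lambda^1t^{k+1-s}(1-t^s)^2\,dt}.\tag{8}$$

For $b>0$ we have $\int_0^1t^{b-1}(1-t^s)^2dt=2s^2/[b(b+s)(b+2s)]$, and the integral diverges for $b\le0$. Hence $\theta_\lambda\downarrow\theta_0=\theta$ as $\lambda\downarrow0$.

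## 3 The known-subspace benchmark

The benchmark in (2) must be known more accurately than the difference we wish to measure.

**Proposition 2 (oracle risk).** $R_n^\star(k)=R_n^{\mathrm P}+O(1/n)$.

The fit $h_W$ gives the upper bound. For the lower bound, Appendix C conditions Pinsker's Gaussian prior on a shell of thickness $1/N$ just inside the ellipsoid. An anti-concentration argument shows that this moves the posterior mean by only $O(n^{-1/2})$ in root mean square.

## 4 The cost of the subspace

### 4.1 The lower bound

**Theorem 1 (lower bound).** *In the model of Section 2, uniformly over $m\le n^\kappa$,*

$$R_n^\star(d)\ge R_n^{\mathrm P}+\frac{\sigma^2}{n}\big[(1+\theta-o(1))\,m-C\sqrt m\,\big].$$

The proof in Appendix D combines the shell prior with a uniformly random frame. Let $\Gamma$ be the $k\times k$ matrix with entries $\langle\partial_ah_W,\partial_bh_W\rangle$. For a tilt $\Delta$ of the subspace, the Fisher information is governed by $n\sigma^{-2}\operatorname{tr}(\Delta\Gamma\Delta^\top)$. The fit, however, moves with squared speed $\operatorname{tr}(\Delta(\Gamma+\nu I)\Delta^\top)$. Integration by parts on $O(d)$ converts the ratio of these two forms into a risk bound. Under the prior, $\Gamma$ has mean eigenvalue $(1+o(1))J_0$, which produces the factor $1+\nu/J_0$.

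### 4.2 A matching estimator

**Theorem 2 (upper bound).** *In the model of Section 2, uniformly over $m\le n^\kappa$,*

$$R_n^\star(d)\le R_n^{\mathrm P}+\frac{\sigma^2}{n}\big[(1+\theta+o(1))\,m+C\sqrt m\,\big].$$

The difficulty is that many links carry little information about the subspace. Appendix F resolves this by a dichotomy.

- If some member of a finite dictionary improves on $h_W$ by $\epsilon^2/\log n$, a small hold-out sample finds such a member. The gain pays for searching over all subspaces.
- Otherwise the error $h_W-g$ is nearly orthogonal to several transforms of $h_W$. This forces $\Gamma$ to be essentially as large as its mean under Pinsker's prior. A local minimizer of (6) then attains the bound, by the expansion in Appendix E.

**Corollary 1 (the excess risk).** *Uniformly over $m\le n^\kappa$,*

$$\frac{n}{\sigma^2}\,\mathrm{Cost}_n(d)=(1+\theta+o(1))\,m+O(\sqrt m).$$

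*In particular, $\mathrm{Cost}_n(d)=O(1/n)$ for fixed $d$. If $m\asymp n^b$, then (3) holds for $0<b<k/(2s+k)$, whereas $\mathrm{Cost}_n(d)\asymp m\log n/n$ for $k/(2s+k)\le b<1$.*

*Proof.* Combine Proposition 2 with Theorems 1 and 2. In the last regime, (1) gives $R_n^\star(d)\asymp m\log n/n\gg R_n^\star(k)$. It applies because the $H^s$ and $B^s_{2,2}$ norms are equivalent, and changing the radius amounts to changing $\sigma$. □

## 5 Related work and discussion

**Index models: the closest prior work.** Gaïffas & Lecué (2007) attain the univariate $L_2$ rate in the single-index model by aggregating over a net of directions. Baraud & Birgé (2014) and Alquier & Biau (2013) give upper bounds with separate link and direction terms. Anonymous (2026) proves the two-sided rate (1). That theorem is consistent with ours, and we use it only for the last clause of Corollary 1. For pointwise loss, an unknown orientation costs a logarithm already in the rate (Serdyukova, 2026). All these bounds hold up to multiplicative constants, so they do not determine (2) below the crossover.

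**Sharp and second-order asymptotics.** The linear weights and the Gaussian prior are due to Pinsker (1980). Allard (2025) studies the remainder in Pinsker's theorem. Dalalyan et al. (2006) obtain second-order minimax results for the shift of an unknown signal, and (6) is the analogue of their penalized likelihood. Their loss concerns the parameter, with the function as a nuisance. Ours concerns the function, and the parameter need not be identifiable.

**Tools.** The lower bound is a data-dependent form of the van Trees argument (Gill & Levit, 1995). Testing a fit against midpoints and segments follows the idea of Audibert's (2007) star algorithm. Proposition 1 uses the classical wave-packet method for Weyl laws.

**Limitations.** The constant is proved for the stated Sobolev norm and known $(k,s,\sigma)$, not for general Besov balls. It is identified only when $m\to\infty$. We do not treat the subpolynomial window just below the crossover. The estimator is not computationally efficient.

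**Perspective.** For polynomially growing dimension below the crossover, the cost of the subspace is proportional to the dimension of the Grassmannian. The smoothness of the link sets the price of each degree of freedom.

## APPENDIX ROADMAP

Appendices A and B contain the spectral and empirical estimates. Appendix C proves Proposition 2, and Appendix D proves Theorem 1. Appendix E expands the profile fit, and Appendix F proves Theorem 2.

The exponent $c>0$ may decrease from line to line. An event is *overwhelming* if its complement has probability $O(n^{-a})$ for every $a$, uniformly in $g,W,d$. Since $\|K_V\|\le R^s$, Lemma 1 shows that the variables we integrate have moments polynomial in $n$. We therefore omit the complements of overwhelming events from expectations. We write $\mathbb P_n$ for the sample mean and set

$$L=m\log^2n,\qquad \mu=\sqrt{L/n}\le n^{-c}\epsilon .$$

## A SPECTRAL ESTIMATES (PROPOSITION 1)

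Let $\gamma$ be the standard Gaussian density on $\mathbb R^k$, and let $E_\rho=\mathrm{span}\{\varphi_j:\omega_j<\rho\}$. The operator $\mathcal N=-\nabla^2+z\cdot\nabla$ multiplies the Hermite polynomial of multi-index $\alpha$ by $|\alpha|$.

**Lemma 1 (regularity).** *For $h\in E_\rho$ and fixed $t\ge s$, $j\ge0$,*

$$\|h\|_{H^t}\lesssim\rho^{t-s}\|h\|_{H^s}\le\rho^t\|h\|,\qquad \|\nabla^jh\|_\infty\lesssim\rho^j\|h\|_{H^s},\qquad \|(1+\mathcal N)h\|\lesssim\rho^2\|h\|.\tag{9}$$

*For $v\in H^s$ and $a=k/(2s)<1$,*

$$v(z)^2\lesssim\big(\exp(|z|)\,\|v\|^2/\gamma(z)\big)^{1-a}\,\|v\|_{H^s}^{2a}.\tag{10}$$

*Proof.* Let $\Lambda\varphi_j=\omega_j^{2s}\varphi_j$. The eigenvalue equation is $(1-\nabla^2)^sh=\gamma\Lambda h$, so $\|h\|_{H^{t+2s}}\lesssim\|\Lambda h\|_{H^t}$. Iteration and interpolation give the first bound, and Sobolev embedding gives the second. For integer $p$, the Hermite expansion gives $\langle h,(1+\mathcal N)^ph\rangle\lesssim\|h\|_{H^p}^2$. Taking $p\ge\max(s,2)$ and applying Hölder's inequality gives the third.

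For (10), apply $\|u\|_\infty\lesssim\|u\|_{L_2(dz)}^{1-a}\|u\|_{H^s}^a$ to $v$ times a cutoff supported in the unit ball around $z$. On that ball, $\gamma\gtrsim\gamma(z)\exp(-|z|)$. □

*Proof of Proposition 1.* The functions $u_j=\gamma^{1/2}\varphi_j$ form an orthonormal eigenbasis in $L_2(dz)$ of $\mathcal K=\gamma^{1/2}(1-\nabla^2)^{-s}\gamma^{1/2}$, with eigenvalues $\omega_j^{-2s}$. All sums below run over $\omega_j<\rho$.

*Step 1 (moments).* By (10), $\sum u_j(z)^2\lesssim\rho^k\exp(|z|)\gamma(z)^a$. Multiplication by $\gamma^{1/2}$ turns $\mathcal N+k/2$ into the harmonic oscillator $-\nabla^2+|z|^2/4$. Together with (9), these facts give

$$\sum\int(1+|z|^2)u_j^2\lesssim\rho^k,\qquad \sum\|u_j\|_{H^2}^2\lesssim\rho^{k+4}.$$

*Step 2 (wave packets).* Fix a real even $\chi$ of unit $L_2(dz)$-norm with $\widehat\chi\in C_c^\infty$. Set

$$\chi_{y,p}(z)=\rho^{k/4}\chi(\sqrt\rho\,(z-y))\exp(i\rho\,p\cdot z),\qquad F_\rho(y,p)=\sum\Big|\int u_j\chi_{y,p}\Big|^2\in[0,1].$$

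Fix $y$ and $p\ne0$. Multiplication by $\gamma^{1/2}$ acts on $\chi_{y,p}$ as the scalar $\gamma(y)^{1/2}$, up to $o(1)$ in norm. The Fourier transform of $\gamma^{1/2}\chi_{y,p}$ has superpolynomially small norm outside the ball $B(\rho p,\rho^{3/4})$. Hence

$$\big\|(\rho^{2s}\mathcal K-\gamma(y)|p|^{-2s})\chi_{y,p}\big\|_{L_2(dz)}\to0 .$$

By the spectral theorem, $F_\rho\to\mathbf 1\{|p|^{2s}<\gamma(y)\}$ almost everywhere.

*Step 3 (integration).* Consider the measure $(\rho/2\pi)^kF_\rho\,dy\,dp$. By Plancherel's theorem, its $y$-marginal is $\sum u_j^2$ smoothed at scale $\rho^{-1/2}$. Its $\rho p$-marginal is $\sum|\widehat u_j|^2$ smoothed at scale $\rho^{1/2}$, for the unitary Fourier transform. Step 1 therefore gives $\iint(1+|y|^2+|p|^4)F_\rho\lesssim1$.

It follows that $\iint F_\rho$ and $\iint|p|^2F_\rho$ converge to positive finite limits. The first limit gives the counting law. The second gives $\sum\int|\nabla u_j|^2\sim c_2\rho^{k+2}$, since smoothing changes this sum by $O(\rho^{k+1})$. Finally, $\gamma^{1/2}\nabla\varphi_j=\nabla u_j+zu_j/2$, and the last term is negligible by Step 1. □

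## B ROTATIONS AND EMPIRICAL ESTIMATES

### B.1 A chart for nearby subspaces

Complete $W$ to $Q=(W,W_\perp)\in O(d)$, and put $Z=W^\top X$ and $X^\perp=W_\perp^\top X$. For $\Delta\in\mathbb R^{(d-k)\times k}$ let

$$Q_\Delta=Q\exp\begin{pmatrix}0&-\Delta^\top\\ \Delta&0\end{pmatrix},\qquad \tau=R\|\Delta\|_F,$$

and let $W_\Delta$ consist of the first $k$ columns of $Q_\Delta$. We write $h_\Delta,\psi_\Delta,\Phi_\Delta,K_\Delta$ for the objects at $W_\Delta$, with $\Phi=\Phi_0$ and $K=K_0$.

In coordinates where $\Delta^\top\Delta=\mathrm{diag}(\vartheta_a^2)$,

$$(W_{t\Delta}^\top X)_a=Z_a\cos t\vartheta_a+Z_a'\sin t\vartheta_a .$$

Here the $Z'_a$ with $\vartheta_a>0$ are orthonormal linear forms in $X^\perp$. Thus $\zeta=(Z,Z')$ is a standard Gaussian vector of dimension at most $2k$. Every subspace arises with $\vartheta_a\le\pi/2$ equal to its principal angles to $W$.

Let $\mathcal N_\Delta$ be the operator with quadratic form $\mathbb E|\Delta\nabla h(Z)|^2$, and let $T_\Delta h=\mathbb E[h(W_\Delta^\top X)\mid Z]$. Their Hermite eigenvalues are $\sum_a\alpha_a\vartheta_a^2$ and $\prod_a\cos^{\alpha_a}\vartheta_a$. For angles at most $\pi/2$, therefore, $T_\Delta\ge0$ and

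$$1-\mathcal N_\Delta/2\le T_\Delta\le\exp(-\mathcal N_\Delta/2).\tag{11}$$

Let $P_\lambda$ project onto $\mathrm{span}\{\varphi_j:\lambda R\le\omega_j<R\}$. The $O(k)$-invariance of the eigenspaces gives

$$\frac{\sigma^2}{n}\operatorname{tr}(S^2\mathcal N_\Delta)=\nu\|\Delta\|_F^2,\qquad \frac{\sigma^2}{n}\operatorname{tr}(SAP_\lambda\mathcal N_\Delta)=J_\lambda\|\Delta\|_F^2.\tag{12}$$

For $\Delta\ne0$ define the Hilbert norms

$$[h]_0^2=\|h\|^2+\epsilon^2\|h\|_{H^s}^2,\qquad [h]_1^2=\langle h,\mathcal N_\Delta h\rangle+\epsilon^2\tau^2\|h\|_{H^s}^2,\qquad [h]_2=\tau[h]_1 .$$

For $h\in E$,

$$[h]_0\lesssim\|h\|,\quad [h]_1\lesssim\tau\|h\|,\quad \|\mathcal N_\Delta h\|\lesssim\tau[h]_1,\quad \|\mathcal N_\Delta^2h\|\lesssim\tau^3[h]_1.\tag{13}$$

The first two bounds follow from (9). For the others, split the Hermite expansion at degree $R^2$. Below it, $\mathcal N_\Delta\le\tau^2$. Above it, (9) with an integer $t\ge\max(s,4)$ bounds the contribution to $\langle h,\mathcal N_\Delta^jh\rangle$, for $j\le4$, by $C\tau^{2j}\epsilon^2\|h\|_{H^s}^2$.

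Put $G_t^jh=\partial_t^jh(W_{t\Delta}^\top X)$. Then

$$G_0^1h=\sum_a\vartheta_aZ_a'\partial_ah,\qquad G_0^2h=\sum_{a,b}\vartheta_a\vartheta_b(Z_a'Z_b'-\delta_{ab})\partial_{ab}h-\mathcal N_\Delta h.$$

Thus $\|G_0^1h\|^2=\langle h,\mathcal N_\Delta h\rangle$ and $\|G_0^2h\|^2\le3\|\mathcal N_\Delta h\|^2$. By rotation invariance, $\|G_t^jh\|$ does not depend on $t$. With (9) and (13), we obtain for $j\le2$

$$\|G_t^jh\|\lesssim[h]_j,\qquad |G_t^jh|\lesssim\epsilon^{-1}(1+|\zeta|)^j[h]_j.\tag{14}$$

### B.2 Concentration

**Lemma 2 (empirical inner products).** *On an overwhelming event, for all $\Delta\neq0$, $h,h'\in E$, $0\le t,t'\le1/\tau$ and $j+j'\le2$,*

$$\big|(\mathbb P_n-\mathbb E)\big[G_t^jh\;G_{t'}^{j'}h'\big]\big|\le n^{-c}[h]_j[h']_{j'}.\tag{15}$$

*When $j=t=0$, this also holds for $h\in E+\mathbb Rg$. Moreover, for every $v\in H^s$ with $[v]_0\lesssim\epsilon$,*

$$\begin{aligned}\mathbb P_n\big[v^2|\Delta\nabla h|^2\big]&\lesssim n^{-c}[h]_1^2,\\ \mathbb P_n\big[(\sigma\xi-v)^2|\Delta\nabla h|^2\big]&=\sigma^2\langle h,\mathcal N_\Delta h\rangle+O(n^{-c}[h]_1^2).\end{aligned}\tag{16}$$

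*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $B_l$ be independent centered $N_1\times N_2$ matrices with $\|B_l\|\le a$, and suppose $\|\sum\mathbb EB_lB_l^\top\|$ and $\|\sum\mathbb EB_l^\top B_l\|$ are at most $b$. Then

$$\mathbb P\Big(\big\|\textstyle\sum B_l\big\|\ge x\Big)\le(N_1+N_2)\exp\big(-x^2/(2b+2ax/3)\big).$$

Fix $\Delta,t,t'$ and take bases orthonormal for $[\cdot]_j$ and $[\cdot]_{j'}$. The product in (15) is then represented by a random rank-one matrix. By (14), its part on $\{|\zeta|\le\log n\}$ has $a\lesssim\epsilon^{-2}\log^2n$ and $b\lesssim n\epsilon^{-2}\log^4n$. The sample mean of this part deviates by $O(\log^2n\sqrt{L/N})$, outside probability $CN\exp(-L)$.

The remaining part has norm at most $C\epsilon^{-2}U$, where $U=|\zeta|^2\mathbf 1\{|\zeta|>\log n\}$. Since $\mathbb E\exp(U/4)\le1+1/n$, it contributes $O(L/N)$ outside probability $\exp(-L)$.

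By homogeneity we may take $\tau=1$. On the overwhelming event $\max_l|X_l|\le n$, the forms and norms are Lipschitz in $(\Delta,t,t')$ with constants polynomial in $n$. A union bound over a net of log-cardinality $O(m\log n)=o(L)$ proves (15).

Let $\mathcal A=\{\gamma\ge\epsilon^2R^{1/2}\}$. The same argument applies to the form $|\Delta\nabla h(Z)|^2$ multiplied by $1$, by $\xi^2$, or by $\mathbf 1_{\mathcal A^c}(Z)$. We have $|v|\lesssim1$ everywhere, and (10) gives $|v|\lesssim n^{-c}$ on $\mathcal A$. Since $s>1/2$, (9) gives

$$\mathbb E\big[\mathbf 1_{\mathcal A^c}|\Delta\nabla h|^2\big]\le\epsilon^2R^{1/2}\|\Delta\|_F^2\|h\|_{H^1}^2\lesssim R^{-1/2}[h]_1^2 .$$

This proves the first line of (16). The second follows by Cauchy–Schwarz. □

Now condition on the design, and fix $y\in\mathbb R^n$ and linear maps $F,F':E\to\mathbb R^n$. The Gaussian tail bound and the Hanson–Wright inequality (Rudelson & Vershynin, 2013) give, outside probability $C\exp(-L)$,

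$$|\langle\xi,y\rangle_n|\lesssim\mu\|y\|_n,\qquad \big|\langle F^*\xi,F'^*\xi\rangle-n^{-1}\operatorname{tr}(F^*F')\big|\lesssim\mu\epsilon\|F\|\|F'\|.\tag{17}$$

Here we used $(\sqrt{NL}+L)/n\lesssim\mu\epsilon$. By the same nets, our applications of (17) hold simultaneously over $\tau\le1$, up to a negligible additive error $n^{-10}$. For expressions homogeneous in $\Delta$, we apply it at $\tau=1$ and rescale.

### B.3 The fit at the true subspace

Write

$$\beta=\sigma\Phi^*\xi,\qquad e=h_0-g,\qquad r=Y-\Phi h_0=\sigma\xi-e(Z).$$

Let $g_\circ=g-Sg$, so that $[g_\circ]_0\lesssim\epsilon$. We identify functions with their sample values where needed. Since $A^{-1}Sg=Pg_\circ$,

$$h_0=Sg+K(\Phi^*g_\circ-Pg_\circ+\beta).$$

Also $(I+A^{-1})^{-1}=S$. Hence (15) and (17) give, on an overwhelming event,

$$\|K-S\|\le n^{-c},\qquad \|h_0-S(g+\beta)\|\le n^{-c}\epsilon,\qquad \|\beta\|+[e]_0\lesssim\epsilon.\tag{18}$$

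In particular $\|h_0\|_{H^s}\lesssim1$. Define two quadratic forms in $\Delta$:

$$q_0=\langle h_0,\mathcal N_\Delta h_0\rangle=\operatorname{tr}(\Delta\Gamma\Delta^\top),\qquad q=q_0+\nu\|\Delta\|_F^2.\tag{19}$$

We repeatedly use $[h_0]_1+\epsilon\tau\lesssim\sqrt q$.

Finally, let $D=\Phi_\Delta-\Phi$. The normal equation $\Phi^*r=A^{-1}h_0$ yields the exact identity

$$h_\Delta-h_0=K_\Delta b,\qquad b=D^*r-\Phi^*Dh_0-D^*Dh_0.\tag{20}$$

Dots will denote derivatives along $t\Delta$ at $t=0$.

## C THE KNOWN-SUBSPACE RISK (PROPOSITION 2)

**Risk of the fit.** Put $\Xi=\Phi^*\Phi-I$ and $y=\Phi^*g_\circ-Pg_\circ$. Both are centered sample means. Since $\sum_{\omega_j<R}\varphi_j(z)^2\lesssim\epsilon^{-2}$ by (9),

$$\mathbb E\|y\|^2+\mathbb E\|\Xi Sg_\circ\|^2\lesssim1/n,\qquad \mathbb E\|\Xi\|_F^2\lesssim N/(n\epsilon^2)\lesssim1.$$

Integrating out the noise gives

$$\mathbb E\|e\|^2=\|g_\circ\|^2-2\mathbb E\langle g_\circ,Ky\rangle+\mathbb E\|Ky\|^2+\frac{\sigma^2}{n}\mathbb E\operatorname{tr}\big(K(I+\Xi)K\big).$$

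From $K=S-S\Xi K$ we get $\mathbb E\langle g_\circ,Ky\rangle=-\mathbb E\langle\Xi Sg_\circ,Ky\rangle=O(1/n)$. Iterating that identity writes the trace as $\operatorname{tr}S^2$, plus a centered term linear in $\Xi$, plus $O(\|\Xi\|_F^2)$. Thus, uniformly over the ball,

$$\mathbb E\|h_0-g\|^2=\|g-Sg\|^2+\frac{\sigma^2}{n}\operatorname{tr}S^2+O(1/n).\tag{21}$$

We have $\|g-Sg\|\le\epsilon\|g\|_{H^s}$, with equality on $E$. This proves the upper bound in Proposition 2.

**The shell prior.** Let $\Pi_0=N(0,\sigma^2A/n)$ on $E$. Let $\Pi$ be $\Pi_0$ conditioned on

$$\Omega=\{1-1/N\le\|g\|_{H^s}^2\le1\}.$$

Let $\bar h=\mathbb E[g\mid Z,Y]$ be the posterior mean under $\Pi$.

**Lemma 3 (shell prior).** *Under $\Pi$, the coefficients of $g$ are centered and uncorrelated, with variances $(1+o(1))\sigma^2a_j/n$ uniformly in $j$. Moreover,*

$$\mathbb E\|\bar h-h_0\|^2\lesssim1/n,\qquad \mathbb E\|\bar h-g\|^2\ge R_n^{\mathrm P}-C/n .$$

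*Proof. Step 1 (mass of the shell).* Under $\Pi_0$, $\|g\|_{H^s}^2=\sum w_j\chi^2_{1,j}$ with $w_j=\sigma^2\omega_j^{2s}a_j/n$. By (4), $\sum w_j=1$. All weights are $O(1/N)$. The $\asymp N$ weights with $R/4\le\omega_j<R/2$ are at least $c/N$.

The characteristic function of the standardized sum therefore converges to the normal one and is bounded by $(1+ct^2/N)^{-cN}$. By Fourier inversion, its density converges uniformly. Hence $\Pi_0(\Omega)\asymp N^{-1/2}$.

Weighting by the $j$th standardized squared coefficient replaces one $\chi^2_1$ variable by a $\chi^2_3$ variable. This changes the probability of $\Omega$ by a factor $1+o(1)$, uniformly in $j$. Together with sign symmetry, this proves the first assertion.

*Step 2 (anti-concentration).* Under $\Pi_0$ the posterior is $N(h_0,\sigma^2K/n)$. Represent it as

$$h_0+\sigma(2n)^{-1/2}K^{1/2}(U_1+U_2)$$

with independent standard Gaussian vectors $U_1,U_2$. Given the data, let $p$ be the probability of $\Omega$, and let $F(U_1)$ be its probability given also $U_1$.

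On the overwhelming design event $\|\Xi\|\le1/2$ we have $\frac23S\le K\le2S$. Given $U_1$, the squared $H^s$-norm is then a weighted sum of independent noncentral $\chi_1^2$ variables, with at least $cN$ weights above $c/N$. Noncentrality only decreases the modulus of the characteristic function. The density is therefore $O(\sqrt N)$, and $F\le CN^{-1/2}$.

*Step 3 (posterior mean).* Bessel's inequality gives

$$\|\mathbb E[U_1\mathbf 1_\Omega]\|^2\le\mathbb EF^2\le CN^{-1/2}p,$$

and likewise for $U_2$. Thus $\|\bar h-h_0\|^2\lesssim N^{-1/2}/(np)$. The law of the data under $\Pi$ has density $p/\Pi_0(\Omega)$ relative to its law under $\Pi_0$. Integrating gives $\mathbb E\|\bar h-h_0\|^2\lesssim1/n$.

Finally, $\mathbb E\|\bar h-g\|^2=\mathbb E\|h_0-g\|^2-\mathbb E\|\bar h-h_0\|^2$. By (21), the first term is at least $R_n^{\mathrm P}-\epsilon^2/N-C/n$, and $\epsilon^2/N\asymp1/n$. □

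The prior $\Pi$ is supported in the unit ball, so Proposition 2 follows.

## D THE LOWER BOUND (THEOREM 1)

Draw $g\sim\Pi$ and, independently, $Q$ from Haar measure on $O(d)$. For any estimator $\hat f$ of finite risk,

$$\mathbb E\|\hat f-f\|^2=\mathbb E\|\bar h-g\|^2+\mathbb E\|\hat f-\bar h(W^\top\cdot)\|^2 .$$

By Lemma 3 and the triangle inequality, it suffices to prove

$$\mathbb E\|\hat f-\psi_W\|^2\ge(1+\theta-o(1))\,\sigma^2m/n.\tag{22}$$

*Step 1 (integration by parts).* Fix the data, and let $\pi(Q)$ be the posterior density relative to Haar measure. It is smooth and positive. Regard $\psi=\psi_W$ and the form $q$ as functions of $Q$.

For a basis $\Delta_1,\dots,\Delta_m$, let $\partial_i$ differentiate along $Q_{t\Delta_i}$. Let $(q^{ij})$ be the inverse of the Gram matrix of $q$. Set

$$\mathcal T=\pi^{-1}\sum_{i,j}\partial_i\big(\pi\,q^{ij}\,\partial_j\psi\big).$$

The flows preserve Haar measure, so

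$$\mathbb E\langle\hat f-\psi,\mathcal T\rangle=\mathbb E\sum_{i,j}q^{ij}\langle\partial_i\psi,\partial_j\psi\rangle.\tag{23}$$

Both integrands are independent of the basis. At a given point we may therefore evaluate them in a basis that is $q$-orthonormal at that point. We choose it as a function of $(Z,Y)$, with each $\Delta_i$ having one nonzero row. Then $\tau(\Delta_i)\lesssim1/\epsilon$, and

$$\mathcal T=\sum_i(\partial_i\log\pi)\,\partial_i\psi+\sum_i\partial_i^2\psi-\sum_{i,j}(\partial_iq)(\Delta_i,\Delta_j)\,\partial_j\psi.\tag{24}$$

*Step 2 (speed of the fit).* Differentiating (20) gives $\dot h=K(\dot\Phi^*r-\Phi^*\dot\Phi h_0)$. Every $G_0^1h$ is orthogonal to functions of $Z$. Thus (15) and (18) give

$$\|\dot h-\sigma S\dot\Phi^*\xi\|\lesssim n^{-c}\sqrt q .$$

By (17), (15) and (12), $\|\dot h\|^2=\nu\|\Delta\|_F^2+O(n^{-c}q)$. The two terms of $\dot\psi=G_0^1h_0+\dot h(Z)$ are orthogonal. Hence, simultaneously for all $\Delta$,

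$$\|\dot\psi\|^2=(1+O(n^{-c}))\,q(\Delta).\tag{25}$$

The right side of (23) is therefore $(1+o(1))m$.

*Step 3 (curvature terms).* A second differentiation gives $\ddot\psi=G_0^2h_0+2G_0^1\dot h+\ddot h(Z)$, where

$$K^{-1}\ddot h=\ddot\Phi^*r-2\dot\Phi^*\dot\Phi h_0-\Phi^*\ddot\Phi h_0-2(\dot\Phi^*\Phi+\Phi^*\dot\Phi)\dot h.$$

By (13)–(15), $\|\ddot\psi\|\lesssim\tau\sqrt q+\|\ddot\Phi^*\xi\|$.

For fixed $\Delta$, (13) and (14) give $\mathbb E\|\ddot\Phi^*\xi\|^2\lesssim\epsilon^2\tau^4$. The vector $\ddot\Phi^*\xi$ is a quadratic polynomial in $\Delta$. On the $k$-dimensional space of matrices supported in a given row, its supremum over $\tau\lesssim1/\epsilon$ thus has second moment $O(\epsilon^{-2})$. Consequently $\mathbb E\|\partial_i^2\psi\|^2\lesssim\epsilon^{-2}$.

Next, $(\partial_iq)(\Delta_i,\Delta_j)$ vanishes unless $\Delta_i$ and $\Delta_j$ use the same row. In that case, (13) bounds it by $C\epsilon^{-1}\|\dot h\|\lesssim\epsilon^{-1}$. The last two sums in (24) therefore have second moment $O(m^2/\epsilon^2)=o(mn)$.

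*Step 4 (information).* Since $Y-g(Z)=r+e(Z)$, the score is

$$\partial_i\log\pi=\sigma^{-2}\sum_l(X_l^\perp)^\top\Delta_iy_l,\qquad y_l=r_l\nabla\bar h(Z_l)+\mathbb E\big[e(Z_l)\nabla g(Z_l)\mid Z,Y\big].$$

The vectors $X_l^\perp$ are standard Gaussian and independent of $(Z,Y)$. Hence the score has second moment $n\sigma^{-4}\,\mathbb E\,\mathbb P_n|\Delta_iy|^2$.

In the norm associated with $\Delta_i$, we have $[g]_1\le[h_0]_1+C\tau\|e\|\lesssim1$. Jensen's inequality and (16) show that the second term of $y$ contributes $o(1)$. Lemma 3 gives $\mathbb E[\bar h-h_0]_1^2\lesssim1/(n\epsilon^2)=o(1)$. Applying (16) to the first term now yields

$$\mathbb E\sum_i(\partial_i\log\pi)^2=\frac{n}{\sigma^2}\Big[(d-k)\,\mathbb E\operatorname{tr}\big(\Gamma(\Gamma+\nu I)^{-1}\big)+o(m)\Big].$$

The vector $\beta$ is centered and independent of $g$, with covariance $\sigma^2I/n$. By (18), Lemma 3 and the identity $p_j^2(a_j+1)=p_ja_j$,

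$$\mathbb E\operatorname{tr}\Gamma=(1+o(1))\,kJ_0.$$

Concavity of $x/(x+\nu)$ and (8) bound the square bracket by $m/(1+\theta)+o(m)$.

*Step 5 (conclusion).* By (25) and Steps 3–4,

$$\mathbb E\|\mathcal T\|^2\le(1+o(1))\frac{nm}{\sigma^2(1+\theta)}.$$

Cauchy–Schwarz in (23) gives (22). □

## E LOCAL EXPANSION OF THE PROFILE FIT

Put $w=KPe$, and define the linear forms

$$\ell_0(\Delta)=\langle r,\dot\Phi h_0\rangle_n,\qquad \ell_1(\Delta)=\langle r,\dot\Phi w\rangle_n-\langle\Phi w,\dot\Phi h_0\rangle_n.$$

Let $\varrho=\tau+n^{-c}$. In this appendix, $\approx$ denotes equality up to $O(\varrho q+n^{-c}m/n)$.

**Lemma 4 (criterion and loss).** *On an overwhelming event, for all $\tau\le1$, we have $\|\psi_\Delta-\psi_0\|^2\lesssim q+m/n$ and*

$$M(W_\Delta)-M(W)\approx-2\ell_0+q_0-\langle e,\mathcal N_\Delta h_0\rangle,\tag{26}$$

$$\|\psi_\Delta-f\|^2-\|e\|^2\approx2\ell_1+q-\big\langle e,\big(\mathcal N_\Delta+S\mathcal N_\Delta+\mathcal N_\Delta(1-S)\big)h_0\big\rangle.\tag{27}$$

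*Given $(Z,Y)$, the forms $\ell_0,\ell_1$ are centered and jointly Gaussian, with independent restrictions to different rows. On an overwhelming event, for all $\Delta$,*

$$\begin{gathered}\operatorname{Var}\ell_0=\frac{\sigma^2}{n}\big(q_0+o(q)\big),\qquad \operatorname{Var}\ell_1\lesssim\frac qn,\\ \operatorname{Cov}(\ell_0,\ell_1)=\frac{\sigma^2}{n}\big(\langle e,S\mathcal N_\Delta h_0\rangle+o(q)\big).\end{gathered}\tag{28}$$

*Proof. Step 1 (increments).* Let $\Psi=D-\dot\Phi$. Then

$$Dh=\int_0^1G_t^1h\,dt,\qquad \Psi h=\int_0^1(G_t^1h-G_0^1h)\,dt=\int_0^1(1-t)\,G_t^2h\,dt.$$

The population means of $Dh\,Dh'$ and $v\,\Psi h$ are $2\langle h,(1-T_\Delta)h'\rangle$ and $\langle v,(T_\Delta-1)h\rangle$. By (11), $|T_\Delta-1+\mathcal N_\Delta/2|\le\mathcal N_\Delta^2/8$. Thus (13)–(15) give, for $h,h'\in E$ and $v\in E+\mathbb Rg$,

$$\begin{aligned}\langle Dh,Dh'\rangle_n&=\langle h,\mathcal N_\Delta h'\rangle+O(\varrho[h]_1[h']_1),& |\langle v,Dh\rangle_n|&\lesssim\varrho[v]_0[h]_1,\\ \langle v,\Psi h\rangle_n&=-\tfrac12\langle v,\mathcal N_\Delta h\rangle+O(\varrho\tau[v]_0[h]_1),& \|\Psi h\|_n&\lesssim\varrho[h]_1.\end{aligned}\tag{29}$$

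In particular, $\|D\|\lesssim\tau$ and $\|\Psi\|+\|K_\Delta^{-1}-K^{-1}\|\lesssim\varrho\tau$. Also $\|K_\Delta-S\|\le n^{-c}$ by (15).

*Step 2 (refitting).* Let $u=h_\Delta-h_0$. By (17), (20) and (29),

$$b=\sigma D^*\xi+O(\varrho\sqrt q),\qquad u=\sigma SD^*\xi+O(\varrho\sqrt q),\qquad \|D^*\xi\|\lesssim\epsilon\tau .$$

Another application of (17) and (29) gives

$$\langle b,u\rangle\approx\frac{\sigma^2}{n}\operatorname{tr}(S\mathcal N_\Delta),\qquad \|u\|^2\approx\nu\|\Delta\|_F^2.\tag{30}$$

The bound on $\|\psi_\Delta-\psi_0\|$ follows from (30) and (11).

*Step 3 (second-order noise terms).* Put $y_1=h_0$ and $y_2=w$. Then $y_j=\bar y_j+K^j\beta$, where $\bar y_j$ does not depend on the noise and $[\bar y_j]_1+[y_j]_1\lesssim\sqrt q$. By (17),

$$\langle\sigma\xi,\Psi y_j\rangle_n=\frac{\sigma^2}{n}\operatorname{tr}(K^j\Phi^*\Psi)+O(\mu\varrho\sqrt q).$$

The error is admissible, since $\mu\tau\lesssim n^{-c}\sqrt q$ and $n^{-c}\mu\sqrt q\le n^{-c}(q+\mu^2)$. Using (29) for the trace and for $\langle e,\Psi y_j\rangle_n$, we obtain

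$$\langle r,\Psi y_j\rangle_n\approx-\frac{\sigma^2}{2n}\operatorname{tr}(S^j\mathcal N_\Delta)+\frac12\langle e,\mathcal N_\Delta y_j\rangle.\tag{31}$$

*Step 4 (criterion).* Completing the square in (6) gives

$$M(W_\Delta)-M(W)=-2\langle r,Dh_0\rangle_n+\|Dh_0\|_n^2-\langle b,u\rangle .$$

Insert (29)–(31). The two traces cancel, which proves (26).

*Step 5 (loss).* We have exactly

$$\|\psi_\Delta-f\|^2-\|e\|^2=2\langle e,u\rangle+\|u\|^2+2\langle g,(1-T_\Delta)(h_0+u)\rangle.$$

Write $g=h_0-e$. By (11) and (13), the last term is $\approx q_0-\langle e,\mathcal N_\Delta h_0\rangle$.

By Step 1, $\langle e,u\rangle=\langle w,K^{-1}u\rangle\approx\langle w,b\rangle$. Expanding $b$ and using (29) and (31) gives

$$2\langle e,u\rangle\approx2\ell_1-\nu\|\Delta\|_F^2+\langle e,\mathcal N_\Delta w\rangle-\langle w,\mathcal N_\Delta h_0\rangle.$$

By (18), up to errors of norm $O(n^{-c}\epsilon)$,

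$$w=Se=S\beta-(1-S)h_0,\qquad e=S\beta-g_\circ .$$

Hence $\langle w,\mathcal N_\Delta h_0\rangle=\langle e,S\mathcal N_\Delta h_0\rangle+O(n^{-c}q)$. By (17) and (12),

$$\langle e,\mathcal N_\Delta w\rangle\approx\nu\|\Delta\|_F^2-\langle e,\mathcal N_\Delta(1-S)h_0\rangle .$$

Adding these terms and using (30) proves (27).

*Step 6 (covariances).* The forms $\ell_0$ and $\ell_1$ are the sample means of $(X^\perp)^\top\Delta\,r\nabla h_0$ and $(X^\perp)^\top\Delta\,(r\nabla w-w\nabla h_0)$. Since $X^\perp$ is independent of $(Z,Y)$, (28) follows from (16) and polarization. □

## F THE UPPER BOUND (THEOREM 2)

### F.1 The estimator

Fix $\lambda\in(0,1/2]$ and put $\eta=1/\log n$. Constants may now depend on $\lambda$ unless stated otherwise. Let

$$\mathcal B_\Delta=\big\{\mathcal N_\Delta,\ \ S\mathcal N_\Delta,\ \ \mathcal N_\Delta(1-S),\ \ AP_\lambda\mathcal N_\Delta(2-P_\lambda)\big\}.$$

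These operators act on links and do not involve $W$. We have $\|(1-S)h_0\|+\|P_\lambda h_0\|\lesssim\epsilon$ and $\|AP_\lambda\|\le\lambda^{-s}$. So by (13), when $\tau=1$, each $B\in\mathcal B_\Delta$ has bounded norm on $E$ and satisfies $\|Bh_0\|\lesssim\sqrt q$.

Hold out $n'=\lceil n^{1-c_1}\rceil$ observations, where $2c_1=k/(2s+k)-\kappa$. Let $h_V'$ be the fit (6) on the remaining observations, with the same $A$. Let $\mathrm{cl}$ clip values to $[-C_\infty,C_\infty]$, where $C_\infty$ bounds every link in the ball. Clipping never increases the loss.

The dictionary $\mathcal D$ consists of the functions

$$\mathrm{cl}\big[(h_V'+tBh_V')(V^\top\cdot)\big],\qquad V\in\mathrm{St}(d,k),\quad |t|\le1,\quad B\in\mathcal B_\Delta,\quad \tau(\Delta)=1,$$

and their pairwise midpoints. Here $V,t,\Delta$ range over nets of mesh $n^{-C}$ with $C$ large. The net for $t$ contains $0$, and the members with $t=0$ are called *basic*. Thus $\log|\mathcal D|\lesssim m\log n$.

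Let $\widehat{\mathcal R}$ be the hold-out mean squared error. The estimator has three steps.

1. Let $f_{\mathcal D}$ minimize $\widehat{\mathcal R}$ over $\mathcal D$. Let $\tilde f$, with frame $\tilde V$, minimize it over the basic members.
2. Using all $n$ observations, let $\hat V$ minimize $M(V)$ subject to $\|VV^\top-\tilde V\tilde V^\top\|_{\mathrm{op}}\le\eta^{1/4}/R$.
3. Output $\hat f=\mathrm{cl}\,\psi_{\hat V}$ if it lies within $\eta^2\epsilon$ of some $f_1\in\mathcal D$ with $\widehat{\mathcal R}(f_1)\le\widehat{\mathcal R}(f_{\mathcal D})+\eta^2\epsilon^2$. Otherwise output $\hat f=f_{\mathcal D}$.

### F.2 Proof of Theorem 2

*Step 1 (hold-out estimates).* The dictionary is uniformly bounded and independent of the hold-out sample, and $L/n'\le n^{-c}\epsilon^2$. The scalar Bernstein inequality and a union bound give, on an overwhelming event,

$$\widehat{\mathcal R}(f_1)-\widehat{\mathcal R}(f)=(1+O(n^{-c}))\|f_1-f\|^2+O(n^{-c}\epsilon^2)\qquad(f_1\in\mathcal D).\tag{32}$$

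Given the design, the hold-out contribution to $\beta$ is Gaussian. By Bernstein's inequality, the trace of its covariance is $O(n'N/n^2)$ on an overwhelming event. Applying (18) to both fits therefore gives $\|h_W'-h_0\|\le n^{-c}\epsilon$.

The dictionary functions are Lipschitz in their parameters, with polynomial constants. Hence every $\mathrm{cl}[(h_0+tBh_0)(W^\top\cdot)]$, with $|t|\le1$ and $\tau=1$, lies within $O(n^{-c}\epsilon)$ of $\mathcal D$. In particular, some basic $f_0$ is that close to $\mathrm{cl}\,\psi_0$.

*Step 2 (the dichotomy).* Suppose some member of $\mathcal D$ has loss at most $\|e\|^2-\eta\epsilon^2$. By (32), either possible output has loss at most the best loss in $\mathcal D$ plus $O(\eta^2\epsilon^2)$. Then $\|\hat f-f\|^2\le\|e\|^2$.

In Steps 3–6 we may therefore assume

$$\min_{f_1\in\mathcal D}\|f_1-f\|^2>\|e\|^2-\eta\epsilon^2.\tag{33}$$

*Step 3 (orthogonality).* By Step 1 and (33), $\|e+tBh_0\|^2\ge\|e\|^2-2\eta\epsilon^2$ for $|t|\le1$ and $\tau=1$. Take $t=\pm\sqrt\eta\,\epsilon/(\epsilon+\|Bh_0\|)$. By homogeneity, we obtain

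$$|\langle e,Bh_0\rangle|\le C\sqrt\eta\;q(\Delta)\qquad\text{for all }\Delta\text{ and }B\in\mathcal B_\Delta.\tag{34}$$

*Step 4 (information about the subspace).* Since $A(1-S)=S$, (18) gives

$$\|P_\lambda h_0-AP_\lambda(\beta-e)\|\lesssim n^{-c}\epsilon .$$

Let $B=AP_\lambda\mathcal N_\Delta(2-P_\lambda)$. Positivity of $\mathcal N_\Delta$ at $(1-P_\lambda)h_0$ implies

$$q_0\ge\langle P_\lambda h_0,\mathcal N_\Delta(2-P_\lambda)h_0\rangle=\langle\beta-e,Bh_0\rangle+o(q).$$

The term containing $e$ is $o(q)$ by (34). By (17), (18) and (12),

$$\langle\beta,Bh_0\rangle=\frac{\sigma^2}{n}\operatorname{tr}(BS)+o(q)=J_\lambda\|\Delta\|_F^2+o(q).$$

With (8) and (19), this yields, for all $\Delta$,

$$q\le(1+\theta_\lambda+o(1))\,q_0.\tag{35}$$

*Step 5 (localization).* By (32), both $\tilde f$ and $f_0$ have loss at most $\|e\|^2+O(n^{-c}\epsilon^2)$. Their midpoint satisfies (33). The parallelogram identity then gives $\|\tilde f-f_0\|^2\lesssim\eta\epsilon^2$.

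Clipping is a projection onto a convex set containing $f$. Using (33) again,

$$\|\psi_0-\mathrm{cl}\,\psi_0\|^2\le\|e\|^2-\|\mathrm{cl}\,\psi_0-f\|^2\lesssim\eta\epsilon^2 .$$

Thus $\psi_0$ is within $O(\sqrt\eta\,\epsilon)$ of a function of $\tilde V^\top x$. If $\tilde\Delta$ represents the span of $\tilde V$ with angles at most $\pi/2$, this says

$$\langle h_0,(1-T_{\tilde\Delta}^2)h_0\rangle\lesssim\eta\epsilon^2 .$$

Suppose $\tau(\tilde\Delta)>\eta^{1/3}$, and shrink $\tilde\Delta$ to a multiple $\Delta$ with $\tau=\eta^{1/3}$. By (11),

$$1-T_{\tilde\Delta}^2\ge1-\exp(-\mathcal N_\Delta)\ge\mathcal N_\Delta-\mathcal N_\Delta^2/2 .$$

By (13) and (35), the preceding inner product is then at least $q_0-C\tau^2q\gtrsim\eta^{2/3}\epsilon^2$, a contradiction. The search region for $\hat V$ therefore contains $\{\tau\le\eta^{1/3}\}$ and lies in $\{\tau\le C\eta^{1/4}\}$.

*Step 6 (the local minimizer).* Let $\mathcal G$ be the event on which (28), (34) and (35) hold. For the given $g$, it depends only on $(Z,Y)$. Conditional moments in this step are taken given $(Z,Y)\in\mathcal G$, without conditioning on (33).

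Choose a $q_0$-orthonormal basis $(\Delta_i)$ of one-row matrices, and put

$$\Delta^*=\sum_i\ell_0(\Delta_i)\Delta_i,\qquad \|\ell_1\|_*^2=\sum_i\ell_1(\Delta_i)^2.$$

Then

$$\mathbb Eq_0(\Delta^*)=(1+o(1))\frac{\sigma^2m}{n},\qquad \mathbb E\|\ell_1\|_*^2\lesssim\frac mn,\qquad \mathbb E|\ell_1(\Delta^*)|\le\frac{o(m)+C\sqrt m}{n}.\tag{36}$$

For the last bound, note that $\ell_1(\Delta^*)=\sum_i\ell_0(\Delta_i)\ell_1(\Delta_i)$. Its mean is $o(m/n)$ by (28) and (34). It is a sum of $d-k$ independent row contributions, each of variance $O(n^{-2})$. This $C$ is independent of $\lambda$, because $\theta_\lambda\le\theta_{1/2}$.

On an overwhelming event $q_0(\Delta^*)\lesssim\mu^2$, so $\Delta^*$ lies in the search region. By (26), (34) and (35), throughout that region,

$$M(W_\Delta)-M(W)=q_0(\Delta-\Delta^*)-q_0(\Delta^*)+o\big(q_0(\Delta)+m/n\big).$$

Comparing the minimizer $\hat\Delta$ with $\Delta^*$ gives $q_0(\hat\Delta-\Delta^*)=o(q_0(\Delta^*)+m/n)$. Now (27), (34) and (35) give $\|\psi_{\hat V}-f\|^2\le\|e\|^2+\mathcal X$, where

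$$\mathcal X=(1+\theta_\lambda)\,q_0(\Delta^*)+2|\ell_1(\Delta^*)|+o(1)\big(q_0(\Delta^*)+\|\ell_1\|_*^2+m/n\big)$$

and the $o(1)$ is deterministic and nonnegative.

Lemma 4 also gives $\|\mathrm{cl}\,\psi_{\hat V}-f_0\|\lesssim n^{-c}\epsilon$. If the procedure nevertheless outputs $f_{\mathcal D}$, then $\widehat{\mathcal R}(f_0)>\widehat{\mathcal R}(f_{\mathcal D})+\eta^2\epsilon^2$. In that case (32) gives $\|f_{\mathcal D}-f\|^2\le\|e\|^2$.

*Step 7 (risk).* In every case, on an overwhelming event,

$$\|\hat f-f\|^2\le\|e\|^2+\mathcal X\,\mathbf 1_{\mathcal G}.$$

Taking expectations and using (21) and (36), uniformly in $g$ and $W$,

$$\mathbb E\|\hat f-f\|^2\le R_n^{\mathrm P}+\frac{\sigma^2}{n}\big[(1+\theta_\lambda+o(1))\,m+C\sqrt m\,\big].$$

This holds for each fixed $\lambda\in(0,1/2]$, with $C$ independent of $\lambda$. Since $\theta_\lambda\downarrow\theta$ as $\lambda\downarrow0$, Theorem 2 follows. □
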